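# On Axiomatising Entailment for Propositional Typicality Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth, Casini, Meyer and Varzinczak defined three non-monotonic forms of entailment for Propositional Typicality Logic (PTL), called LM-, PT- and PT′-entailment, and compared them by the postulates they satisfy. We ask whether these lists of postulates can be completed. For PT- and PT′-entailment, the Horn rules that hold over all finite vocabularies form a $\Pi^0_1$-complete set, so no effective calculus derives exactly these rules. Here a rule may nest the typicality operator and may, like the known postulates, use letters ranging over classical sentences only. More generally, we consider entailment by minimal models in a strict partial order. Its rules are $\Pi^0_1$-hard whenever the order extends the PT order and the Strict Entailment postulate holds. Neither of these two conditions can be dropped. In particular, the rules of LM-entailment form a coNP-complete set, and a postulate of length $\ell$ that fails for LM-entailment already fails over $2\log_2\ell+O(1)$ atoms.

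## 1 Introduction

Propositional Typicality Logic (PTL) [4] adds to classical logic an operator $\bullet$, where $\bullet\alpha$ holds in the most typical situations satisfying $\alpha$. It is interpreted in the ranked models of Lehmann and Magidor [10], and it expresses the defeasible conditional from $\alpha$ to $\beta$ as $\bullet\alpha\to\beta$.

Booth, Casini, Meyer and Varzinczak [3] proposed ten postulates for non-monotonic entailment in PTL and proved that they are jointly inconsistent. They then gave three constructions. *LM-entailment* gives up only Strict Entailment, which says that the classical conclusions drawn from a knowledge base are those holding in all its models. *PT-entailment* and *PT′-entailment* keep Strict Entailment, at the cost of rational monotonicity. All three follow the *presumption of typicality*: a model is improved by lowering the ranks of some valuations while raising none. Booth et al. conjecture that the postulates satisfied by LM-entailment and by PT-entailment are suitable abstract descriptions of two forms of reasoning, and they ask for representation theorems.

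In this paper we study how far such a description can be taken. Allow any number of further postulates, even an infinite effective list. Can one then derive all the rules that the entailment relation obeys?

Our main result is that for PT- and PT′-entailment one cannot, even for Horn rules such as Cut and Cautious Monotonicity. The rules in question are schematic, are required to hold over every finite vocabulary, and may use the full language of PTL. The result is an instance of an impossibility theorem (Theorem 4.1). For entailment defined by a strict partial order on interpretations, the following are incompatible:

1. the order follows the presumption of typicality;
2. Strict Entailment holds;
3. the valid rules are recursively enumerable.

Any two of the three can be had together. For LM-entailment, checking a proposed rule is coNP-complete, and checking a general postulate is PSPACE-complete (Theorem 5.2).

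We proceed as follows. Section 2 fixes notation, and Section 3 defines postulates and rules. Section 4 proves the impossibility theorem. Section 5 treats LM-entailment, with the longer proofs in the appendix. Section 6 explains what the results mean for the choice of an entailment relation. Sections 7 and 8 cover related work and open questions.

## 2 Logical preliminaries

A *vocabulary* is a finite set of at least two atoms, and $\mathcal U$ is its set of valuations. We write $\bar v$ for a propositional sentence true only in the valuation $v$.

### 2.1 Propositional Typicality Logic

Sentences of PTL are built from the atoms, $\top$ and $\bot$ using the Boolean connectives and $\bullet$.

We present a *ranked interpretation* as a sequence $R=(L_0,\dots,L_{k-1})$, with $k\ge0$, of non-empty disjoint subsets of $\mathcal U$, called its *layers*. Their union $\mathcal U^R$ is the set of *possible* valuations. The rank $R(v)$ is $j$ if $v\in L_j$, and $\infty$ if $v\notin\mathcal U^R$. The *prefix* $R{\restriction}j$ consists of the first $j$ layers, and $R^\frown L$ is $R$ with a new top layer $L$.

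The truth of a sentence at a valuation depends only on that valuation and the layers below it. It will help to make this explicit.

**Definition 2.1 (Points).** A *point* is a pair $(H,v)$, where $H$ is a ranked interpretation and $v\notin\mathcal U^H$. The points of $R$ are the pairs $(R{\restriction}j,v)$ with $v\in L_j$. At $(H,v)$, atoms are evaluated by $v$, the Boolean connectives are classical, and
$$(H,v)\Vdash\bullet\alpha\quad\text{iff}\quad(H,v)\Vdash\alpha\text{ and no point of }H\text{ satisfies }\alpha.$$
$R$ is a *model* of $\alpha$ if all its points satisfy $\alpha$.

This is the semantics of [3, 4]. There are finitely many points, so every knowledge base has the same models as a single sentence. We therefore identify knowledge bases with sentences.

**Lemma 2.1.** *For every set of points there is a sentence true at exactly those points.*

**Proof:** For $u\ne v$, let $\beta_{v,u}:=\bar v\wedge\neg\bullet(\bar v\vee\bar u)$. It holds at exactly the points $(H,v)$ with $u\in\mathcal U^H$. For distinct $u,v,w$, the sentence $\bar v\wedge\neg\bullet(\bar v\vee\beta_{u,w})$ then holds at exactly the points $(H,v)$ with $H(w)<H(u)<\infty$. Together with the sentences $\bar v$, these separate any two points. Their Boolean combinations thus define every set of points. □

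**Remark 2.1.** We do not use the normal-form theorem of [3, Section 5], because nesting cannot be eliminated over a fixed vocabulary. The truth of a non-nested sentence at $(H,v)$ depends only on $v$ and $\mathcal U^H$. So if it has the models $(\{u\},\{v\})$ and $(\{u,v\},\{w\})$, it also has the model $(\{u\},\{v\},\{w\})$. The sentence $\bullet\top\vee\bullet\neg\bullet\top$ has the first two models but not the third.

### 2.2 Entailment from a preference

**Definition 2.2 (Preference).** A *preference* $\sqsubset$ assigns to each vocabulary a strict partial order on its ranked interpretations. Under its entailment relation, $\kappa\mathrel{|\!\approx}\alpha$ holds if every $\sqsubset$-minimal model of $\kappa$ is a model of $\alpha$.

We assume neither computability nor any connection between the orders for different vocabularies. All four relations studied in [3] have this form.

- *Ranked entailment*, written $\mathrel{|\!\approx}_0$, comes from the empty order.
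- *PT-entailment* comes from the strict part $\lhd_{\rm PT}$ of the pointwise order: $R\unlhd_{\rm PT}R'$ iff $R(v)\le R'(v)$ for all $v$.
- *PT′-entailment* uses those PT-minimal models whose sets of possible valuations are maximal. Every model lies above a PT-minimal one, so this comes from the order "$\mathcal U^R\supsetneq\mathcal U^{R'}$ or $R\lhd_{\rm PT}R'$".
- *LM-entailment* prefers $R$ to $R'$ if, at the first index where they differ, the layer of $R$ contains that of $R'$. Missing layers count as empty.

**Definition 2.3 (Respecting typicality).** A preference *respects typicality* if $R\lhd_{\rm PT}R'$ implies $R\sqsubset R'$.

The PT and PT′ orders respect typicality by definition. So does the LM order [3, Section 6].

The next construction is the algorithm of [3, Section 5]. We include an argument that also covers nested sentences. Put
$$\mathrm{Next}_\kappa(H):=\{v\notin\mathcal U^H\mid(H,v)\Vdash\kappa\}.$$
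Starting from the empty sequence, keep replacing $H$ by $H^\frown\mathrm{Next}_\kappa(H)$ until $\mathrm{Next}_\kappa(H)$ is empty. Call the result $R^*_\kappa$.

**Lemma 2.2.** *$R^*_\kappa$ is the LM-least model of $\kappa$.*

**Proof:** All its points satisfy $\kappa$. If another model first differs from it at index $j$, then layer $j$ of that model is contained in $\mathrm{Next}_\kappa(R^*_\kappa{\restriction}j)$, which is layer $j$ of $R^*_\kappa$. □

## 3 The axiomatisation problem for PTL entailment

The postulates of [3] quantify over arbitrary knowledge bases and over propositional sentences. We accordingly use two kinds of letters.

**Definition 3.1 (Postulates and rules).** A *schema* is built from *general letters*, *propositional letters*, $\top$ and $\bot$ using the Boolean connectives and $\bullet$. A *statement* has the form $\sigma\mathrel{|\!\approx}\tau$ or $\sigma\mathrel{|\!\approx}_0\tau$, for schemata $\sigma,\tau$. A *postulate* is a Boolean combination of statements. A *rule* is a postulate of the Horn form
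$$\frac{\sigma_1\mathrel{|\!\approx}\tau_1,\ \dots,\ \sigma_k\mathrel{|\!\approx}\tau_k}{\sigma\mathrel{|\!\approx}\tau}\qquad(k\ge0).$$

An *instance* chooses a vocabulary, a PTL sentence for each general letter, and a propositional sentence for each propositional letter. An entailment relation *satisfies* a postulate if every instance is true when $\mathrel{|\!\approx}$ is read as that relation.

**Example 3.1.** Let $x,y,z$ be general letters and $p$ a propositional letter. We use the numbering of [3]. Inclusion (**P1**) is the rule $x\mathrel{|\!\approx}x$. Cumulativity (**P2**) amounts to the rules
$$\frac{x\mathrel{|\!\approx}y,\quad x\wedge y\mathrel{|\!\approx}z}{x\mathrel{|\!\approx}z}\qquad\qquad\frac{x\mathrel{|\!\approx}y,\quad x\mathrel{|\!\approx}z}{x\wedge y\mathrel{|\!\approx}z}.$$
The postulate that matters most here is:

**P8** $\quad x\mathrel{|\!\approx}p$ if and only if $x\mathrel{|\!\approx}_0p$. $\qquad$ (Strict Entailment)

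Replacing $p$ by $\bullet\top\to p$ gives Typical Entailment (**P10**). Ampliativeness (**P3**) says that $x\mathrel{|\!\approx}_0y$ implies $x\mathrel{|\!\approx}y$. Conditional Rationality (**P5**) consists of the KLM properties, written with statements of the form $x\mathrel{|\!\approx}\bullet p\to q$. So every postulate in the impossibility theorem of [3] fits Definition 3.1. □

**Definition 3.2 (Axiomatisability).** An entailment relation is *axiomatisable* if the set of rules it satisfies is recursively enumerable (r.e.).

This is a weak demand. It is met by any sound calculus with mechanically checkable proofs that derives all the valid rules, whatever auxiliary language the calculus uses.

## 4 An impossibility result

Call a preference *admissible* if it respects typicality and its entailment relation satisfies **P8**. The PT and PT′ orders are admissible, since passing to a preferred interpretation never loses a possible valuation.

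A *tile system* is a finite non-empty set $\Theta$ with binary relations Hor and Ver. A *periodic tiling* is a map $f:\mathbb Z_{n_1}\times\mathbb Z_{n_2}\to\Theta$, with $n_1,n_2\ge1$, such that for all $x,y$,
$$(f(x,y),f(x+1,y))\in\mathrm{Hor}\quad\text{and}\quad(f(x,y),f(x,y+1))\in\mathrm{Ver}.$$
We use the theorem of Gurevich and Koryakov [7] in the following form: the set of tile systems with a periodic tiling is r.e.-complete (see also [8] and [1, Theorem 2.24]).

**Theorem 4.1.** *From a tile system $\Theta$ one can compute a rule $\rho_\Theta$ such that, for every admissible preference, its entailment relation satisfies $\rho_\Theta$ if and only if $\Theta$ has no periodic tiling. The rules satisfied by any such relation therefore form a $\Pi^0_1$-hard set, and the relation is not axiomatisable.*

For the rest of this section we fix an admissible preference $\sqsubset$. We first show that it must nearly respect inclusion between sets of possible valuations. This lets statements describe families of sets, and we use those families to encode tilings.

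### 4.1 What Strict Entailment forces

Applied to $\neg\bar v$, postulate **P8** says that a valuation possible in some model of $\kappa$ is possible in some minimal model. This concerns one valuation at a time. Respect for typicality turns it into a statement about all possible valuations at once.

**Lemma 4.1.** *If $R'\sqsubset R$ and the bottom layer of $R$ has at least three elements, then $\mathcal U^R\subseteq\mathcal U^{R'}$.*

**Proof:** Let $R=(L_0,\dots,L_{k-1})$, and suppose $v\in\mathcal U^R\setminus\mathcal U^{R'}$. Choose $u\in L_0\setminus\{v\}$ such that $\{u\}$ is not the bottom layer of $R'$. Put
$$R'':=(\{u\},\ L_0\setminus\{u\},\ L_1,\dots,L_{k-1}).$$
Then $R\lhd_{\rm PT}R''$, and hence $R'\sqsubset R''$.

By Lemma 2.1, let $\kappa$ be true at exactly the points of $R'$ and those of $R''$. Both interpretations are models of $\kappa$. Since $v$ is possible in $R''$, **P8** gives a minimal model $M$ of $\kappa$ in which $v$ is possible.

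As $v\notin\mathcal U^{R'}$, the point of $v$ in $M$ is its point in $R''$. As $v\ne u$, the bottom layer of $M$ is therefore $\{u\}$. By the choice of $u$, no point of $M$ above that layer is a point of $R'$. So every point of $M$ is a point of $R''$, which gives $R''\unlhd_{\rm PT}M$. It follows that $R'\sqsubset M$, contrary to the minimality of $M$. □

### 4.2 Describing families of sets

Define $\lambda_0:=\bullet\top$ and $\lambda_j:=\bullet\neg(\lambda_0\vee\dots\vee\lambda_{j-1})$ for $j>0$. By induction, $\lambda_j$ holds at $(H,v)$ exactly when $H$ has $j$ layers. Put
$$\langle\beta_0;\dots;\beta_k\rangle:=\bigvee_{j\le k}(\lambda_j\wedge\beta_j).$$
Its models are the interpretations with at most $k+1$ layers in which each point in layer $j$ satisfies $\beta_j$.

Take three propositional letters. Among the eight conjunctions fixing their truth values, give seven the names $a_0,a_1,a_2,a_3,c,s,t$. In any instance these define pairwise disjoint sets of valuations $A_0,A_1,A_2,A_3,C,S,T$. Let
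$$V:=A_0\cup A_1\cup A_2\cup A_3,\qquad b:=c\vee a_0\vee a_1\vee a_2\vee a_3.$$
Call an instance *proper* if $|C|\ge3$ and $A_0,A_2,S,T$ are non-empty. By **P8**, the statement
$$\langle c;c;c;a_0;a_2;s;t\rangle\mathrel{|\!\approx}\neg t\tag{1}$$
is false in exactly the proper instances. It will be the conclusion of $\rho_\Theta$.

In a proper instance, fix $s^*\in S$. For $D\subseteq V$, let $H_D$ be the interpretation with the single layer $C\cup(V\setminus D)$. Thus $D$ records the valuations of $V$ that are *left out*. Each schema $\xi$ determines a family
$$F(\xi):=\{D\subseteq V\mid(H_D,s^*)\Vdash\xi\}.$$
The map $F$ takes Boolean connectives to the corresponding operations on families.

Call $\xi$ *uniform* in the instance if, for all non-empty $L\subseteq C\cup V$ and all $w\in S$,
$$((L),w)\Vdash\xi\quad\text{iff}\quad V\setminus L\in F(\xi).$$
Boolean combinations of uniform schemata are uniform. The schema $\bullet(s\vee a_i)$ is always uniform, and its family is $\{D\mid A_i\subseteq D\}$.

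The premises of $\rho_\Theta$ will have two forms:
$$\begin{aligned}
\mathrm{Sub}(\xi,\eta):&\qquad\langle b;\ s\wedge(\xi\vee\eta)\rangle\mathrel{|\!\approx}s\to\eta,\\
\mathrm{Few}(\xi,i,k):&\qquad\langle b;\ s\wedge\xi;\ \underbrace{a_i;\dots;a_i}_{k+1};\ t\rangle\mathrel{|\!\approx}\neg t.
\end{aligned}$$

**Lemma 4.2.** *In a proper instance:*

1. *If $\mathrm{Sub}(\xi,\eta)$ is true, then every member of $F(\xi)$ has a subset in $F(\eta)$.*
2. *If $\mathrm{Few}(\xi,i,k)$ is true, then every member of $F(\xi)$ has at most $k$ elements in $A_i$.*

*When $\xi$ and $\eta$ are uniform, both converses hold.*

**Proof:** 1. Let $D\in F(\xi)$. Then $R:={H_D}^\frown\{s^*\}$ is a model of the left-hand side. Choose a minimal model $M$ with $M=R$ or $M\sqsubset R$. Since $|C|\ge3$, Lemma 4.1 gives $\mathcal U^R\subseteq\mathcal U^M$. Hence $M={H_{D'}}^\frown S'$ for some $D'\subseteq D$ and some $S'\subseteq S$ containing $s^*$. As $M$ is a model of $s\to\eta$, we have $D'\in F(\eta)$.

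For the converse, let $M$ be a model of the left-hand side but not of $s\to\eta$. Then $M=(L,S')$ with $L\subseteq C\cup V$ and $S'\subseteq S$. By uniformity, $D:=V\setminus L$ lies in $F(\xi)\setminus F(\eta)$. So $D$ has a proper subset $D'\in F(\eta)$. By uniformity again, ${H_{D'}}^\frown S'$ is a model of the left-hand side. It is strictly PT-preferred to $M$, so $M$ is not $\sqsubset$-minimal.

2\. By **P8**, the statement is false exactly when its left-hand side has a model in which a member of $T$ is possible. Suppose $D\in F(\xi)$ contains $k+1$ elements of $A_i$. We get such a model by stacking $H_D$, then $s^*$, then those elements one at a time, and finally a member of $T$.

Conversely, let $L$ be the bottom layer of such a model. Uniformity gives $V\setminus L\in F(\xi)$, and the model exhibits $k+1$ elements of $A_i$ outside $L$. □

**Example 4.1.** The statement $\mathrm{Sub}(\top,\neg\xi)$ forces $\emptyset\notin F(\xi)$. The statement $\mathrm{Few}(\neg\xi,i,0)$ forces every set that meets $A_i$ into $F(\xi)$. □

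### 4.3 Encoding a tiling

The elements of $A_0$ and $A_1$ will be the even and odd columns of a torus, and those of $A_2$ and $A_3$ its even and odd rows. Write $0'=1$, $1'=0$, $2'=3$ and $3'=2$. For $i\ne j$, an *$ij$-pair* is a set $\{u,w\}$ with $u\in A_i$ and $w\in A_j$.

We use the following general letters.

| Letter | Intended family |
|---|---|
| $m_i$ | the sets that meet $A_i$ |
| $o_i$ | the one-element subsets of $A_i$ |
| $e_{ij}=e_{ji}$, for $i\ne j$ | the $ij$-pairs |
| $r_i$ | the pairs consisting of an element of $A_i$ and its successor |
| $z_\theta$, for $\theta\in\Theta$ | the column–row pairs that carry tile $\theta$ |

The rule $\rho_\Theta$ has conclusion (1) and the following premises. Indices range over $\{0,1,2,3\}$.

**R1** $\ \mathrm{Few}(\neg m_i,i,0)$.

**R2** $\ \mathrm{Sub}(\top,\neg o_i)$, and $\mathrm{Few}(o_i,j,0)$ for $j\ne i$.

**R3** For $i\ne j$: $\mathrm{Sub}(e_{ij},o_i)$, $\mathrm{Few}(e_{ij},i,1)$, and $\mathrm{Few}(e_{ij},h,0)$ for $h\notin\{i,j\}$.

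**R4** $\ \mathrm{Sub}\big(m_i\wedge\bullet(s\vee a_{i'}),\ e_{ii'}\wedge r_i\big)$.

**R5** For $i\in\{0,1\}$ and $j\in\{2,3\}$: $\mathrm{Sub}\big(m_i\wedge m_j,\ e_{ij}\wedge\bigvee_\theta z_\theta\big)$.

**R6** For $j\notin\{i,i'\}$, and each pair of tiles $(\theta,\theta')$ outside Hor if $i\in\{0,1\}$, or outside Ver if $i\in\{2,3\}$:
$$\mathrm{Sub}\big(m_i\wedge m_{i'}\wedge m_j,\ (e_{ii'}\wedge\neg r_i)\vee(e_{ij}\wedge\neg z_\theta)\vee(e_{i'j}\wedge\neg z_{\theta'})\big).$$

**Proof of Theorem 4.1:** The rule fails exactly when some proper instance makes R1–R6 true. We show that this happens if and only if $\Theta$ has a periodic tiling.

Suppose first that there is such an instance, and apply Lemma 4.2.

- By R1, every set that meets $A_i$ belongs to $F(m_i)$.
- By R2, every member of $F(o_i)$ is a non-empty subset of $A_i$.
- By R3 for $(i,j)$ and for $(j,i)$, every member of $F(e_{ij})$ is therefore an $ij$-pair.

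Let $u\in A_i$. Applying R4 to the set $\{u\}\cup A_{i'}$, we can choose $u^+\in A_{i'}$ with $\{u,u^+\}\in F(r_i)$.

Let $u\in A_0\cup A_1$ and $w\in A_2\cup A_3$. The only pair contained in $\{u,w\}$ is that set itself. So by R5 we can choose a tile $\theta$ with $\{u,w\}\in F(z_\theta)$. Call this tile $g\{u,w\}$.

Now let $u\in A_i$ and $w\in A_j$ with $j\notin\{i,i'\}$. Put $\theta:=g\{u,w\}$ and $\theta':=g\{u^+,w\}$. The set $\{u,u^+,w\}$ belongs to $F(m_i\wedge m_{i'}\wedge m_j)$. Its only $ii'$-pair lies in $F(r_i)$, its only $ij$-pair in $F(z_\theta)$, and its only $i'j$-pair in $F(z_{\theta'})$. So the statement displayed in R6 is false for these tiles, and cannot be one of the premises. This means that $(\theta,\theta')\in\mathrm{Hor}$ if $i\in\{0,1\}$, and $(\theta,\theta')\in\mathrm{Ver}$ otherwise.

The map $u\mapsto u^+$ sends each of the finite non-empty sets $A_0\cup A_1$ and $A_2\cup A_3$ into itself. It therefore has a cycle $(u_x)_{x\in\mathbb Z_{n_1}}$ in the first and a cycle $(w_y)_{y\in\mathbb Z_{n_2}}$ in the second. Then $f(x,y):=g\{u_x,w_y\}$ is a periodic tiling.

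Conversely, let $f$ be a periodic tiling. By doubling, we may assume that $n_1$ and $n_2$ are even. Take a vocabulary with at least $n_1+n_2+5$ valuations, and choose distinct valuations $u_x$ and $w_y$ for $x\in\mathbb Z_{n_1}$ and $y\in\mathbb Z_{n_2}$. Divide the $u_x$ between $A_0$ and $A_1$, and the $w_y$ between $A_2$ and $A_3$, by parity. Let $S$ and $T$ be two further singletons, and let $C$ contain the rest. Suitable values of the three propositional letters produce these sets, so the instance is proper.

Put $u_x^+:=u_{x+1}$ and $w_y^+:=w_{y+1}$, and let $\{u_x,w_y\}$ carry the tile $f(x,y)$. This fixes the intended families in the table. By Lemma 2.1, let each general letter be true at $(H,v)$ exactly when $V\setminus\mathcal U^H$ belongs to its intended family. The letters are then uniform and have their intended families, so the converses in Lemma 4.2 apply.

R1–R3 and R5 are immediate. For R4, a set that contains some $u\in A_i$ and includes $A_{i'}$ has the subset $\{u,u^+\}$. For R6, suppose $D$ contains $u\in A_i$, $v\in A_{i'}$ and $w\in A_j$. If $v\ne u^+$, then $\{u,v\}$ is a subset of the required kind. If $v=u^+$, then $\{u,w\}$ and $\{v,w\}$ cannot carry the forbidden pair $(\theta,\theta')$, so one of them is a subset of the required kind. □

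**Corollary 4.1.** *The set of rules satisfied by PT-entailment is $\Pi^0_1$-complete, and so is the set of rules satisfied by PT′-entailment.*

**Proof:** Hardness follows from Theorem 4.1. The truth of a given instance can be decided by listing all ranked interpretations, so the rules that fail form an r.e. set. □

**Corollary 4.2.** *For the entailment relation of an admissible preference, no computable function of the length of a failing rule bounds the number of atoms needed to refute it.*

**Proof:** A counterexample to $\rho_\Theta$ over $n$ atoms yields a tiling with both periods at most $2^n$. A computable bound would therefore decide the periodic tiling problem. □

**Corollary 4.3.** *It is undecidable whether a finite set of postulates is satisfied by the entailment relation of some preference that respects typicality.*

**Proof:** If $\Theta$ has no periodic tiling, then PT-entailment satisfies both **P8** and $\rho_\Theta$. If it has one, then by Theorem 4.1 no such relation satisfies both. □

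## 5 LM-entailment

We now show that both conditions in the definition of admissibility are needed. LM-entailment respects typicality, ranked entailment satisfies **P8**, and each of them is axiomatisable. The reason is that their counterexamples can be made small. The *length* of a postulate is its number of symbols.

**Theorem 5.1.** *If a postulate of length $\ell$ fails for LM-entailment, then it fails over a vocabulary of at most $\lceil\log_2(2\ell^2)\rceil$ atoms. The same holds for ranked entailment.*

**Proof:** See Appendix A. □

**Theorem 5.2.**

1. *Deciding whether LM-entailment satisfies a given rule is coNP-complete.*
2. *Deciding whether LM-entailment satisfies a given postulate is PSPACE-complete. The same holds for ranked entailment.*

**Proof:** 1. To refute a rule, guess a vocabulary within the bound of Theorem 5.1. It has $O(\ell^2)$ valuations. Guess the sets of valuations satisfying the propositional letters, and a candidate for $R^*_\sigma$ for each left-hand side $\sigma$. Finally, guess the truth values of the general letters at all points $(H,v)$ where $H$ is a prefix of a candidate.

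There are polynomially many such points, and whenever $(H,v)$ is among them, so are the points of $H$. All the schemata can therefore be evaluated at these points in polynomial time. Use the construction before Lemma 2.2 to verify the candidates. Then check that the premises are true and the conclusion is false. By Lemma 2.1, any successful guess extends to an instance.

For hardness, let $\varphi$ be a $\bullet$-free schema in propositional letters. The premise-free rule $\top\mathrel{|\!\approx}\varphi$ is satisfied exactly when $\varphi$ is a tautology.

2\. See Appendix B. □

## 6 Interpreting the impossibility result

The four entailment relations compare as follows.

| Entailment | Respects typicality | Strict Entailment | Valid rules |
|---|---|---|---|
| Ranked | no | yes | in PSPACE |
| LM | yes | no | coNP-complete |
| PT and PT′ | yes | yes | $\Pi^0_1$-complete |

Booth et al. present the choice between LM- and PT-entailment as one between rational monotonicity and Strict Entailment. Theorem 4.1 adds a further cost to the second option. Take any r.e. list of postulates true of PT-entailment, and any effective, sound way of deriving rules from them. The tile systems for which $\rho_\Theta$ is derivable form an r.e. set, whereas those without a periodic tiling do not. So some valid rule $\rho_\Theta$ is missed. That rule holds for *every* admissible preference. No strengthening of the PT order, of the kind attempted with PT′-entailment, can remove the problem while keeping **P8**.

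The statements $\mathrm{Sub}(\xi,\eta)$ show where the two options part. The LM-least model of their left-hand side has all of $C\cup V$ in its bottom layer, so LM-entailment consults only the case $D=\emptyset$. Strict Entailment forces attention to models that leave some valuations out in order to keep $s^*$ possible. Comparing those models brings in the whole inclusion order on subsets of $V$.

The theorem limits what can be *derived* from postulates. It does not exclude a set of postulates having PT-entailment as its only solution over each finite vocabulary. If such a representation theorem exists, however, the rules that follow from its postulates over finite vocabularies cannot be effectively enumerated. PT-entailment from a particular knowledge base remains decidable.

## 7 Related work

The closest work is that of Booth et al. [3], which supplies the entailment relations, the postulates and the greedy construction of the LM-least model. Their impossibility theorem concerns one fixed list of postulates and is proved using two atoms. Corollary 4.3 shows that, for preferences respecting typicality, no algorithm settles all questions of this kind.

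The pointwise order on ranks comes from the characterisation of rational closure by Giordano et al. [6]. Paterson-Jones, Casini and Meyer [11] study the entailment problem for Boolean combinations of conditionals. The model for a complete list of rules is the work of Kraus, Lehmann and Magidor [9], where finitely many rules capture what all preferential relations have in common. We are not aware of an earlier published determination of the complexity of the valid rules of LM-, PT- or PT′-entailment.

Limits on characterisation by postulates are known in belief revision. Ben-Naim [2] proves that certain distance-based revision operators lack finite characterisations. Turán and Yaggie [13] formalise the notion of a postulate and use finite model theory to obtain a non-characterisable class of operators. Those results concern whether postulates define a class of operators, whereas ours concern whether the valid rules can be enumerated.

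The nearest results in technique are the recent proofs by Almeida and Knudstorp [1] and by Pawlowski [12] that Medvedev's logic is undecidable. They encode periodic tilings in finite lattices of sets, and Section 4.3 belongs to the same line of argument. In Medvedev's logic the inclusion order is given as the semantics. Here it has to be recovered from Strict Entailment for an otherwise unknown preference, and then controlled by Horn premises alone. Lemmas 4.1 and 4.2 do this.

The proof of Theorem 5.1 adapts the familiar selection of witnesses from modal logic. It must also preserve statements about all models, and keep LM-least models least.

## 8 Conclusion

We have examined whether the postulates for PTL entailment can be extended to a complete, effective list of rules. For LM-entailment they can, and logarithmically many atoms suffice to test a postulate. For PT- and PT′-entailment they cannot. The same holds for every preference that respects typicality and satisfies Strict Entailment.

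Two questions remain. Our rules use nested typicality, through $\lambda_1,\dots,\lambda_6$, and we do not know whether the rules of PT-entailment with non-nested schemata are decidable. Our proof also uses a partial order extending the PT order. We do not know whether an axiomatisable relation outside this class can be cumulative, satisfy Strict Entailment, and draw every conclusion that PT-entailment draws.

## Appendix

### A Proof of Theorem 5.1

It suffices to treat LM-entailment, since the ranked case follows by replacing $\mathrel{|\!\approx}$ with $\mathrel{|\!\approx}_0$ in the postulate. Put $n:=\lceil\log_2(2\ell^2)\rceil$, and fix a false instance with more than $2^n$ valuations.

*Choosing the valuations.* Call the following interpretations *special*:

- the empty sequence;
- $R^*_\sigma$, for each statement $\sigma\mathrel{|\!\approx}\tau$ in the postulate;
- one model of $\sigma$ that is not a model of $\tau$, for each false statement $\sigma\mathrel{|\!\approx}_0\tau$.

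Let $\Gamma$ consist of the negations of both sides of each statement, and of each $\alpha$ such that $\bullet\alpha$ occurs in the postulate. There are at most $\ell$ special interpretations, and $|\Gamma|\le\ell$. Choose $W\subseteq\mathcal U$ with two properties.

(i) If $R$ is special and $\gamma\in\Gamma$ holds at some point of $R$, then $W$ contains the valuation of one such point of least rank.

(ii) If two special interpretations first differ at index $j$, then $W$ meets the symmetric difference of their $j$-th layers. It also meets each of those two layers that is non-empty.

Property (i) needs at most $\ell^2$ valuations, and (ii) needs at most two for each pair. We may therefore take $|W|=2^n$, and identify $W$ with the valuations of an $n$-atom vocabulary. Write $R|W$ for the result of intersecting each layer of $R$ with $W$ and deleting the empty layers.

*Lifting interpretations.* An *anchor* of a special $R$ is a prefix $R{\restriction}j$ that either equals $R$ or is followed in $R$ by a layer meeting $W$. Every prefix of $R|W$ is the restriction of an anchor of $R$: take the longest prefix of $R$ with that restriction.

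Distinct anchors $G=R{\restriction}j$ and $G'=R'{\restriction}j'$ have distinct restrictions. Suppose first that $G$ is a proper prefix of $G'$. Then layer $j$ of $G'$ is either layer $j$ of $R$, or the first layer at which $R'$ differs from $R$. In both cases it meets $W$, so $G'|W$ is longer than $G|W$. The case where $G'$ is a proper prefix of $G$ is symmetric. If neither is a prefix of the other, then by (ii) their first differing layers meet $W$ in different non-empty sets.

For an interpretation $H$ over $W$, define $\widehat H$ over $\mathcal U$ as follows. If $H$ is the restriction of an anchor, let $\widehat H$ be that anchor. Otherwise write $H=G^\frown L$ and put $\widehat H:=\widehat G^\frown L$. Then $\widehat H|W=H$ always, and $\widehat{R|W}=R$ for special $R$.

Define a new instance by making a letter true at $(H,v)$ exactly when it was true at $(\widehat H,v)$. This is possible by Lemma 2.1. Propositional letters still depend only on $v$, so they can be given propositional values.

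*Preserving truth.* We claim that for every $H$ over $W$:

(a) a member of $\Gamma$ holds at some point of $H$ iff it holds at some point of $\widehat H$;

(b) every subschema of the postulate has the same truth value at $(H,v)$ and at $(\widehat H,v)$, for all $v\in W\setminus\mathcal U^H$.

For a given $H$, (b) follows from (a) by induction on schemata. We prove (a) by induction on the number of layers of $H$.

Suppose $H$ is the restriction of an anchor $R{\restriction}j$. Then $(G,v)\mapsto(\widehat G,v)$ maps the points of $H$ onto those points of $R{\restriction}j$ whose valuation lies in $W$. By (i), these already witness every member of $\Gamma$ that holds somewhere in $R{\restriction}j$. So (a) follows from (b) for the proper prefixes of $H$. In the remaining case, $H=G^\frown L$ and $\widehat H=\widehat G^\frown L$, and (a) follows from (a) and (b) for $G$.

By (a), $H$ is a model of a given side of a statement exactly when $\widehat H$ is. So true $\mathrel{|\!\approx}_0$-statements remain true. False ones remain false, because the restrictions of their special countermodels are countermodels.

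Finally, consider $\sigma\mathrel{|\!\approx}\tau$, and let $R$ be the old $R^*_\sigma$. If $H$ is a prefix of $R|W$, then $\widehat H$ is an anchor of $R$, and (b) gives
$$\mathrm{Next}_\sigma(H)=\mathrm{Next}_\sigma(\widehat H)\cap W.$$
This set is the next layer of $R|W$, or is empty if $H=R|W$. By Lemma 2.2, $R|W$ is the new LM-least model of $\sigma$. It is a model of $\tau$ exactly when $R$ was.

Every statement thus keeps its truth value, and the new instance is false. □

### B Proof of Theorem 5.2, Item 2

*Upper bound.* Again it suffices to treat LM-entailment. We recognise failure in alternating polynomial time, which equals PSPACE [5].

Guess a vocabulary within the bound of Theorem 5.1, and the values of the propositional letters. Guess truth values for the statements that make the postulate false, and guess the corresponding special interpretations of Appendix A.

Start with $H$ empty. In each round, existentially choose the values of the general letters at all points $(H,v)$, and check the following.

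1. $H$ is not a countermodel to any $\mathrel{|\!\approx}_0$-statement guessed true.
2. If $H$ is the special interpretation of a $\mathrel{|\!\approx}_0$-statement guessed false, then it is a countermodel to that statement.
3. Suppose $H$ is a prefix of the special interpretation $R$ of $\sigma\mathrel{|\!\approx}\tau$. If $H\ne R$, then $\mathrm{Next}_\sigma(H)$ is the next layer of $R$. If $H=R$, then $\mathrm{Next}_\sigma(H)$ is empty, and $H$ is a model of $\tau$ iff the statement was guessed true.

Reject if a check fails, and otherwise accept if $\mathcal U^H=\mathcal U$. In the remaining case, universally choose a non-empty $L\subseteq\mathcal U\setminus\mathcal U^H$ and continue with $H^\frown L$.

The checks use only values already chosen, and there are at most $|\mathcal U|+1$ rounds. Each $H$ is reached by exactly one sequence of universal choices. So the existential strategies in these rounds are exactly the assignments of values to the general letters at all points. By Lemmas 2.1 and 2.2, the procedure accepts iff a false instance exists within the bound.

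*Lower bound.* We reduce from the truth of a quantified Boolean formula $\forall y_1\exists z_1\cdots\forall y_k\exists z_k\,\varphi$. Take propositional letters $p_1,\dots,p_k,q_1,\dots,q_k,o$ and a general letter $z$. For all distinct propositional letters $d,d'$ in this list, impose the conditions
$$\top\mathrel{|\!\approx}_0d\to\bullet d,\qquad\text{not }\ \top\mathrel{|\!\approx}_0\neg d,\qquad\top\mathrel{|\!\approx}_0\neg(d\wedge d').\tag{2}$$
They hold exactly when each letter is true in one valuation and these valuations are distinct. We denote each valuation by its letter.

Put $\Diamond\alpha:=\neg\bullet(o\vee\alpha)$. At $(H,o)$ this says that some point of $H$ satisfies $\alpha$. Obtain $\varphi'$ from $\varphi$ by replacing $y_j$ with $\Diamond p_j$ and $z_i$ with $\Diamond(q_i\wedge z)$. Let
$$\chi:=\Big(o\wedge\bigwedge_i\Diamond q_i\wedge\bigwedge_{j\le i}\big(\Diamond p_j\to\Diamond(q_i\wedge\neg\bullet(q_i\vee p_j))\big)\Big)\to\varphi'.$$
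At $(H,o)$, the antecedent says that every $q_i$ occurs in $H$, and that each $p_j$ occurring in $H$ lies below all $q_i$ with $i\ge j$.

Suppose the formula is true, with Skolem functions $f_i(y_1,\dots,y_i)$. Choose the propositional letters to satisfy (2). Give $z$ the value $f_i(y_1,\dots,y_i)$ at $(G,q_i)$, where $y_j$ records whether $p_j\in\mathcal U^G$. Then $\chi$ holds at every point.

Conversely, suppose that (2) holds and $\chi$ holds at every point. For an assignment to $y_1,\dots,y_k$, place $p_1,q_1,\dots,p_k,q_k,o$ in successive singleton layers, omitting $p_j$ when $y_j$ is false. The value of $z$ at the point of $q_i$ depends only on $y_1,\dots,y_i$. Since $\chi$ holds at the point of $o$, these values are Skolem functions for the formula.

Hence the postulate "not all of (2) and $\top\mathrel{|\!\approx}_0\chi$" fails exactly when the formula is true. It mentions only $\mathrel{|\!\approx}_0$, so the lower bound applies to both entailment relations. □
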